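\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mse}{\overline{\texttt{mse}}}
\allowdisplaybreaks

\begin{document}

\title{The Value of Waiting in Multi-Process Estimation Over Erasure Channels: A Staircase Law for Signal-Independent Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor tracks $K$ independent Ornstein-Uhlenbeck processes through a non-preemptive exponential server of rate $\mu$ and a channel with erasure probability $\epsilon$. We determine how much causal signal-independent policies can lower the sum mean square error (MSE) below that of zero-wait sampling, when the sampling frequency constraint is inactive. For identical processes with reversion rate $\theta$, and with $\theta,\mu,\epsilon$ fixed as $K\to\infty$, the optimal gain is $(B+o(1))^K/(K!)^m$, where $B>0$ is given by a finite-dimensional maximization. With erasure feedback, $m=1$. Without it, $m$ is a \emph{staircase} function of $\epsilon$: it is the least integer with $\epsilon^m<2\theta/(\mu+2\theta)$. Except at the jumps of the staircase, $m$ is also the number of rounds of service times that the sensor must remember to gain anything at large $K$. An explicit threshold policy attains a fraction $1-o(1)$ of the optimal gain, whereas waiting only at the start of a round attains at most a fraction $(1+o(1))/K$. The asymptotic law extends to periodic patterns of non-identical processes under maximum-age-first or round-robin scheduling. For identical processes we also prove an MSE lower bound for every $K$, uniform in $\theta$, $\mu$ and $\epsilon$.
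\end{abstract}

\section{Introduction}

We ask how much a sensor that tracks many random processes through one server can gain by waiting before it takes a sample. For a single source, waiting can lower the age of information (AoI) \cite{yates,update-or-wait}. For nonlinear age penalties, including the mean square error (MSE) of an Ornstein-Uhlenbeck (OU) process under signal-independent sampling, it is optimal to wait until the expected penalty at the next delivery reaches a threshold \cite{sun-cyr,ornee-sun}. Reference \cite{pan} extends this to unreliable channels with feedback.

For several symmetric sources, maximum-age-first (MAF) scheduling is optimal in the models of \cite{kadota,bedewy}. Reference \cite{bedewy} also computes waiting times by dynamic programming on the vector of ages, and proposes a water-filling approximation. Erasures with and without feedback are studied for energy harvesting sensors in \cite{feng-yang,arafa}. To our knowledge, these works do not determine how the gain from waiting scales with the number of sources.

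The closest work is that of Banawan, Arafa and Seddik \cite{bas}, whose model we use. They schedule $K$ OU processes by MAF when erasure feedback is available, and by round robin (RR) when it is not. Their sensor waits once per cycle, for a time determined by the total service time of the preceding cycle. Their numerical results show thresholds that grow with $K$. Without feedback and with an inactive sampling constraint, their threshold falls to zero as the erasure probability $\epsilon$ grows.

In this paper, we optimize over all causal signal-independent policies, with exponential service and an inactive sampling constraint. For identical processes we prove the following.
\begin{enumerate}
\item For all parameters, no policy lowers the zero-wait sum MSE by more than a fraction $(2K\ln2)^{K-1}/(K!\,(K+1)!)$ (Theorem~\ref{thm:uniform}).
\item For fixed parameters and $K\to\infty$, the optimal gain is $(B+o(1))^K/(K!)^m$. An explicit threshold policy attains almost all of it. Aggregating the waits as in \cite{bas} loses a factor of at least $(1-o(1))K$ (Theorem~\ref{thm:main}).
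\item Without feedback, zero-wait is never optimal, so the vanishing threshold in \cite{bas} reflects the restricted policy class. We give an exact criterion for $j$ rounds of memory to be of any use (Theorem~\ref{thm:memory}).
\end{enumerate}
Under MAF or RR scheduling, Theorem~\ref{thm:main} also covers periodic patterns of non-identical processes, and Theorem~\ref{thm:memory} covers arbitrary ones.

The integer $m$ arises as follows. Waiting pays only if the processes about to be served are still fresh at the receiver. With feedback, one very fast cycle tells the sensor that they are, and such a cycle has probability $e^{O(K)}/K!$. Without feedback, $j$ very fast rounds still leave each process unrefreshed with probability $\epsilon^j$. The sensor therefore needs $m$ fast rounds in a row, and each of them costs another factor of $K!$.

\section{System Model}

The processes are independent and stationary, and process $k$ is an OU process with reversion rate $\theta_k>0$ and diffusion coefficient $\sigma_k>0$. The sensor takes a time-stamped sample only when the server is idle. Service is non-preemptive, with i.i.d.\ $\exp(\mu)$ durations. Each served sample is erased independently with probability $\epsilon\in[0,1)$. We measure time in units of $1/\mu$ and write
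\begin{align}
p=1-\epsilon,\qquad s_k=\frac{2\theta_k}{\mu},\qquad \kappa_k=\frac{1}{1+s_k},\qquad v_k=\frac{\sigma_k^2}{2\theta_k}.
\end{align}
Process indices are taken modulo $K$, and are dropped when the processes are identical.

Let $D_i$ be the $i$th service completion, with $D_0=0$. At the \emph{decision instant} $D_i$, the sensor chooses a waiting time $W_i\geq0$ of finite mean and a process $k_i$ to sample after the wait. Hence $D_{i+1}=D_i+W_i+Y_{i+1}$, with $Y_{i+1}\sim\exp(1)$. The choices may depend on all past service times and on an independent random seed. With feedback, they may also depend on all past erasures. They do not depend on the values of the processes.

Let $\Delta_k(t)$ be the age of the latest delivered sample of process $k$, with $\Delta_k(t)=\infty$ before the first delivery. Given the ages, the minimum MSE of process $k$ is $v_k(1-e^{-s_k\Delta_k(t)})$ \cite{ornee-sun,bas}. The long-term average sum MSE is
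\begin{align}
\mse=\limsup_{n\to\infty}\frac{1}{\E[D_n]}\,\E\left[\int_0^{D_n}\sum_{k=1}^K v_k\left(1-e^{-s_k\Delta_k(t)}\right)dt\right].
\end{align}
The model of \cite{bas} also limits the sampling frequency to $f_{\max}$. We assume $f_{\max}\geq\mu$, so that every policy is feasible. Our lower bounds on $\mse$ remain valid for smaller $f_{\max}$.

Both scheduling rules of \cite{bas} are \emph{cyclic}. MAF, used with feedback, moves from process $k$ to process $k+1$ after a successful transmission. RR, used without feedback, does so after every transmission. We start the cycle at a uniformly random process known to the sensor. Then each $k_i$ is uniform and independent of the service times and erasures.

Let $\mse_0$ be the sum MSE of the cyclic policy with $W_i\equiv0$. The \emph{gain} of a policy is $\mse_0-\mse$. We denote by $G_K$ the supremum of the gain over all policies with cyclic scheduling.

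\section{Causal Policies: Problem Re-Formulation}

In this section, we express the gain of a policy through a single function of the ages. We first note that cyclic scheduling loses nothing for identical processes. Results of this kind for MAF appear in \cite{kadota,bedewy}, and we include a proof that covers both settings.

\begin{lemma}\label{lem:cyclic}
For identical processes, every policy is matched or improved by a cyclic policy with the same sampling instants. Hence $\mse_0-G_K$ is the infimum of $\mse$ over all policies.
\end{lemma}

\begin{Proof}
Simulate the given policy to obtain its waiting times, and choose the processes cyclically. We have
\[
\sum_k e^{-s\Delta_k(t)}=\int_0^\infty se^{-sx}\,\#\{k:\Delta_k(t)\leq x\}\,dx .
\]
The transmissions that start and end in $[t-x,t]$ form a consecutive block. The count above is the number of processes with a success in this block. It is at most the smaller of $K$ and the number of successes, and MAF attains this value.

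Without feedback, condition on the service times and the seed. If process $k$ appears $n_k$ times in the block, the mean count is $\sum_k(1-\epsilon^{n_k})$. By concavity, this is largest when the $n_k$ differ by at most one, as they do under RR.
\end{Proof}

From now on scheduling is cyclic. To treat the two settings together, put
\begin{align}
(\nu,\alpha)=\begin{cases}(p,0)&\text{with feedback},\\(1,\epsilon)&\text{without feedback},\end{cases}
\qquad \rho_k=\frac{\nu}{\nu+s_k},\qquad q_k(d)=\frac{(1-\alpha)\rho_k^{d+1}}{1-\alpha\rho_k^K},
\end{align}
with the convention $0^0=1$. Suppose that $d$ processes are ahead of process $k$ at a decision instant, and that the sensor never waits again. Then $q_k(d)$ is the Laplace transform, at $s_k$, of the time until the next delivery of process $k$. Indeed, with feedback this time is Erlang$(d+1,p)$. Without feedback it is Erlang$(d+1+jK,1)$ with probability $p\epsilon^j$, $j\geq0$.

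Call a transmission \emph{counted} if it advances the cycle. At a decision instant, let $a_l$ be the age of the sample in the $l$th most recent counted transmission, or $\infty$ if there is none. If process $k$ is next and $0\leq d<K$, then $a_{jK-d}$ is the age of the $j$th most recent counted sample of process $k+d$. Define
\begin{align}
I_k(a)&=\sum_{j\geq1}\sum_{d=0}^{K-1}(1-\alpha)\alpha^{j-1}\,v_{k+d}\,q_{k+d}(d)\,e^{-s_{k+d}a_{jK-d}},\label{eq:I}\\
R&=\frac1K\sum_{k=1}^K\frac{p\,v_k\kappa_k}{s_k}\cdot\frac{1-\rho_k^K}{1-\alpha\rho_k^K}.\label{eq:R}
\end{align}
We write $a+u$ for the sequence $(a_l+u)_{l\geq1}$. The next lemma is the policy-improvement identity \cite{howard}, evaluated at the zero-wait policy.

\begin{lemma}\label{lem:identity}
We have $\mse_0=\sum_kv_k-R$. The gain of any cyclic policy equals
\begin{align}\label{eq:gain}
\liminf_{n\to\infty}\frac{\sum_{i<n}\E[A_i]}{n+\sum_{i<n}\E[W_i]},\qquad A_i=\int_0^{W_i}\big(I_{k_i}(a+u)-R\big)\,du,
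\end{align}
where $a$ is evaluated at $D_i$.
\end{lemma}

\begin{Proof}
At $D_i$, let $z_k$ be the mean of $e^{-s_k\Delta_k(D_i)}$ given the sensor's information, and let $d_k$ be the number of processes ahead of $k$. The receiver holds the $j$th most recent counted sample of a process with conditional probability $(1-\alpha)\alpha^{j-1}$. Therefore
\[
I_{k_i}(a+u)=\sum_kv_kz_kq_k(d_k)e^{-s_ku}.
\]
Call $\int\sum_kv_ke^{-s_k\Delta_k(t)}dt$ the reward, and set
\[
h_i=\sum_k\frac{v_kz_k}{s_k}\big(1-q_k(d_k)\big).
\]
This is the expected reward that the samples now held by the receiver would earn before being replaced, if there were no further waiting.

The wait $W_i$ earns $\sum_kv_kz_k(1-e^{-s_kW_i})/s_k$ and multiplies each $z_k$ by $e^{-s_kW_i}$. The reward plus the change of $h$ during the wait is thus
\[
\sum_k\frac{v_kz_kq_k(d_k)}{s_k}\left(1-e^{-s_kW_i}\right)=A_i+RW_i .
\]
During the service that follows, the expected reward equals the expected decrease in the part of $h$ due to the old samples, by the meaning of $h$. The new sample, from process $k=k_i$, is delivered with probability $p$ and has age $Y_{i+1}$. It adds $p\,v_k\kappa_k(1-q_k(K-1))/s_k$ to $h$ in expectation. Since $k_i$ is uniform, this has mean $R=R\,\E[Y_{i+1}]$.

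Summing over $i<n$, the expected reward up to $D_n$ is $R\,\E[D_n]+\sum_{i<n}\E[A_i]-\E[h_n]$. Both claims follow because $h_n$ is bounded and $\E[D_n]\geq n$.
\end{Proof}

The integrand in \eqref{eq:gain} is nonincreasing in $u$. Hence $A_i$ is maximized by the \emph{threshold policy}
\begin{align}\label{eq:policy}
W_i=\inf\{w\geq0:I_{k_i}(a+w)\leq R\},
\end{align}
and its maximum is $\Phi_{k_i}(a)$, where
\begin{align}
\Phi_k(a)=\int_0^\infty\big[I_k(a+u)-R\big]^+du .
\end{align}

\begin{remark}
Policy \eqref{eq:policy} waits until the expected errors of the processes, each taken just before its own next delivery and assuming no further waiting, add up to $\mse_0$. It is a multi-process version of the rule in \cite{sun-cyr,ornee-sun}, and it needs no optimization.
\end{remark}

We now remove the waiting times from the ages. Extend the service times and erasures to an i.i.d.\ sequence indexed by all integers. At $D_i$, let $T_l$ be the total service time from the $l$th most recent counted transmission through transmission $i$, and let $T_0=0$. The increments of $T=(T_l)$ are i.i.d.\ $\exp(\nu)$, since a geometric$(p)$ sum of $\exp(1)$ variables is $\exp(p)$. Also, $T$ is independent of $k_i$.

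\begin{lemma}\label{lem:upper}
We have $G_K\leq U_K\triangleq\frac1K\sum_k\E[\Phi_k(T)]$. A policy that waits only when process $1$ is next gains at most $\E[\Phi_1(T)]/K$.
\end{lemma}

\begin{Proof}
Under every policy $a_l\geq T_l$ for all $l$, so $A_i\leq\Phi_{k_i}(T)\ind\{W_i>0\}$. Substitute this in \eqref{eq:gain}.
\end{Proof}

\section{Minimum Sum MSE: A Lower Bound for Every $K$}

In this section, we bound the relative gain by a quantity that depends only on $K$.

\begin{theorem}\label{thm:uniform}
For $K\geq2$ identical processes and all $\theta,\sigma,\mu,\epsilon$, with or without feedback, every policy satisfies
\begin{align}\label{eq:uniform}
\mse\geq\left(1-\frac{(2K\ln2)^{K-1}}{K!\,(K+1)!}\right)\mse_0 .
\end{align}
\end{theorem}

\begin{Proof}
Let $\bar q=\sum_{d<K}q(d)=\frac ps\cdot\frac{1-\rho^K}{1-\alpha\rho^K}$. Then $R=v\bar q\kappa$ and $I_k(T)=v\bar q\,\Psi$, where
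\[
\Psi=\sum_{l\geq1}\pi_le^{-sT_l},\qquad \pi_{jK-d}=(1-\alpha)\alpha^{j-1}\frac{(1-\rho)\rho^d}{1-\rho^K},\qquad\sum_l\pi_l=1 .
\]
While $\Psi e^{-su}$ exceeds $\kappa$, it decreases at rate at least $s\kappa=1-\kappa$. Hence
\[
\Phi_k(T)\leq v\bar q\,\frac{([\Psi-\kappa]^+)^2}{2(1-\kappa)} .
\]
Since $\bar q\leq K$, we also have $\mse_0=v(K-\bar q\kappa)\geq v\bar q(1-\kappa)$. By Lemma~\ref{lem:upper},
\begin{align}\label{eq:relative}
\frac{G_K}{\mse_0}\leq\frac12\,\E\left[\left(\left[1-\frac{1-\Psi}{1-\kappa}\right]^+\right)^2\right].
\end{align}

For $l\leq K$, since $\rho\leq\kappa$,
\begin{align}\label{eq:tails}
\sum_{l'\geq l}\pi_{l'}\geq\frac{1-\rho^{K-l+1}}{1-\rho^K}\geq\max\left\{\frac{K-l+1}{K},\,1-\kappa^{K-l+1}\right\}.
\end{align}
Suppose that $\Psi>\kappa$. Then $1-\kappa>1-\Psi\geq(1-\kappa^2)(1-e^{-sT_{K-1}})$, which gives $sT_{K-1}<\ln(2+s)$. For $0\leq x\leq\ln(2+s)$, concavity gives
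\[
1-e^{-x}\geq\frac{(1+s)\,x}{(2+s)\ln(2+s)}\geq\frac{\kappa x}{2\ln2},
\]
where we used $2+s\leq2(1+s)$ and $\ln(2+s)\leq(1+s)\ln2$. Apply this with $x=sT_{\min\{l,K-1\}}$ and use \eqref{eq:tails} to get
\[
\frac{1-\Psi}{1-\kappa}\geq\sum_{l=1}^{K-1}b_l\,(T_l-T_{l-1}),\qquad b_l=\frac{K-l+1}{2K\ln2}.
\]
The increments have joint density at most one. The right side of \eqref{eq:relative} is therefore at most
\[
\frac12\int_{\mathbb{R}_+^{K-1}}\Big(\Big[1-\sum_lb_lx_l\Big]^+\Big)^2dx=\frac{1}{(K+1)!\prod_lb_l}=\frac{(2K\ln2)^{K-1}}{K!\,(K+1)!}.
\]
Lemma~\ref{lem:cyclic} extends the bound to all scheduling rules.
\end{Proof}

\begin{remark}
The function $(1-e^{-s\Delta})/s$ increases to $\Delta$ as $s\downarrow0$. Hence \eqref{eq:uniform} also holds with the sum AoI in place of the sum MSE.
\end{remark}

\section{Optimal Gain Characterization With and Without Erasure Feedback}

In this section, we fix $\epsilon$, $\mu$ and a sequence $(\theta_k,\sigma_k)$ of period $J$, and let $K\to\infty$ through multiples of $J$. Identical processes are the case $J=1$. Define
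\begin{align}
H_k(x)=(1-\alpha)\sum_{d\geq0}v_{k+d}\,\rho_{k+d}^{d+1}\,e^{-s_{k+d}x},\qquad R_\infty=\frac pJ\sum_{k=1}^J\frac{v_k\kappa_k}{s_k}.
\end{align}
The average of $H_k(0)$ over a period is $\frac pJ\sum_{k=1}^Jv_k/s_k$, which exceeds $R_\infty$. Thus
\begin{align}\label{eq:m}
m=\min\Big\{j\geq1:(1-\alpha^j)\max_kH_k(0)>R_\infty\Big\}
\end{align}
is finite, and $m=1$ with feedback. For $t\in[0,\infty)^m$, let
\begin{align}
F(t)&=\max_k\sum_{j=1}^m(1-\alpha)\alpha^{j-1}H_k(t_1+\dots+t_j),\\
B&=\sup\Big\{\prod_{j=1}^m\nu t_j:F(t)\geq R_\infty\Big\}.\label{eq:B}
\end{align}

\begin{theorem}\label{thm:main}
In this setting, with or without feedback, $0<B<\infty$ and the following hold.
\begin{enumerate}
\item[(a)] The optimal gain under cyclic scheduling is
\begin{align}
G_K=(1+o(1))\,U_K=\frac{(B+o(1))^K}{(K!)^m}.
\end{align}
\item[(b)] The threshold policy \eqref{eq:policy} gains $(1-o(1))\,G_K$.
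\item[(c)] Any cyclic policy that waits only when process $1$ is next gains at most $(J+o(1))\,G_K/K$.
\end{enumerate}
\end{theorem}

For $J=1$ we have $H(x)=(pv/s)e^{-sx}$ and $R_\infty=pv\kappa/s$. With Lemma~\ref{lem:cyclic}, this gives the following statement.

\begin{corollary}\label{cor}
For identical processes, with $s=2\theta/\mu$, the optimal gain over all scheduling and waiting policies is $(B+o(1))^K/(K!)^m$. With feedback, $m=1$ and $B=(1-\epsilon)\ln(1+s)/s$. Without feedback,
\begin{align*}
m&=\min\Big\{j\geq1:\epsilon^j<\frac{2\theta}{\mu+2\theta}\Big\},\\
B&=\max\Big\{t_1\cdots t_m:\ t\geq0,\ \sum_{j=1}^m(1-\epsilon)\epsilon^{j-1}e^{-s(t_1+\dots+t_j)}\geq\frac1{1+s}\Big\}.
\end{align*}
The last expression equals $\ln((1-\epsilon)(1+s))/s$ when $m=1$.
\end{corollary}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Let $s_-$ and $s_+$ be the smallest and largest $s_k$, and let $\rho=\nu/(\nu+s_-)<1$. The letters $c$ and $C$ denote positive constants that do not depend on $K$, and $K$ is taken large. We have $R=R_\infty+O(\rho^K)$. The coefficient of the term $(j,d)$ in \eqref{eq:I} is at most $C\alpha^{j-1}\rho^d$, and it is at least $c$ if $d=0$ and $j\leq m$. In particular, $I_k$, $\Phi_k$ and the waits in \eqref{eq:policy} are bounded by $C$.

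Let $k$ be uniform and independent of $T$, and write $I=I_k(T)$ and $\Phi=\Phi_k(T)$. Let $\hat I$ and $\hat\Phi$ be the same quantities with the sum in \eqref{eq:I} restricted to $j\leq m$. Call a sequence \emph{negligible} if it is eventually at most $b^K/(K!)^m$ for some $b<B$.

\medskip\noindent\emph{Step 1: the maximizers in \eqref{eq:B}.}
Since $F(0)>R_\infty$, we have $B>0$. If $m=1$, the feasible set is compact. If $m\geq2$, put $\tau=t_1+\dots+t_{m-1}$. The minimality of $m$ gives
\[
F(t)\leq R_\infty-c(1-e^{-s_-\tau})+Ce^{-s_-(\tau+t_m)} .
\]
So feasible points satisfy $\tau\leq Ce^{-s_-t_m}$, and their product tends to zero as $t_m\to\infty$. In both cases $B<\infty$, and the set $\mathcal M$ of maximizers is nonempty and compact.

On $\mathcal M$ we have $F=R_\infty$, since otherwise $t$ could be scaled up. Every $t\in\mathcal M$ also satisfies $t_1\leq\dots\leq t_m$. Otherwise, sorting the coordinates would keep the product and strictly increase $F$.

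\medskip\noindent\emph{Step 2: a lower bound on $\E[\hat\Phi]$.}
Fix $t\in\mathcal M$ and $\lambda\in(0,1)$. Consider the event that $k$ attains the maximum in $F(t)$ and that $T_{jK}-T_{(j-1)K}\in[\lambda^2t_j,\lambda t_j]$ for all $j\leq m$. By the Erlang density, its probability is at least $c(\lambda^{2m}B)^K/(K!)^m$. Since $T_{jK-d}\leq T_{jK}$,
\[
\hat I\geq\sum_{j\leq m}(1-\alpha)\alpha^{j-1}H_k(T_{jK})-C\rho^K .
\]
On this event, therefore, $\hat I-R$ is bounded away from zero, and so is $\hat\Phi$. Letting $\lambda\uparrow1$ gives
\begin{align}\label{eq:lower}
\E[\hat\Phi]\geq\frac{(B-o(1))^K}{(K!)^m}.
\end{align}

\medskip\noindent\emph{Step 3: the event $I>R$ requires $m$ fast cycles.}
Let $N=\lfloor\sqrt K\rfloor$. The terms of \eqref{eq:I} with $d>N$ have total coefficient at most $C\rho^N$. Put
\[
\xi_j=T_{jK-N}-T_{(j-1)K},\qquad \xi=(\xi_1,\dots,\xi_m),\qquad |\xi|=\sum_{j\leq m}\xi_j,\qquad y=T_{mK}-|\xi| .
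\]
The $\xi_j$ are i.i.d.\ Erlang$(K-N,\nu)$, and $K!/(K-N-1)!=e^{o(K)}$. Hence, for every compact $S\subset[0,\infty)^m$,
\begin{align}\label{eq:ld}
\Prb(\xi\in S)\leq\frac{(b(S)+o(1))^K}{(K!)^m},\qquad b(S)=\max_{t\in S}\prod_j\nu t_j,
\end{align}
with $b(\emptyset)=0$. We claim that there is a constant $L$ such that
\begin{align}\label{eq:local}
\Prb(I>R,\ |\xi|>L)\ \text{is negligible}.
\end{align}
For $m=1$ the event is empty for large $L$, because $I\leq C\rho^N+Ce^{-s_-\xi_1}$.

For $m\geq2$, put $n=(m-1)K$. As in Step 1,
\[
I\leq R+C\rho^N-c(1-e^{-s_-T_n})+Ce^{-s_-(T_n+\xi_m)} .
\]
So $I>R$ implies $T_n\leq C_0(\rho^N+e^{-s_-\xi_m})\leq2C_0$ for a constant $C_0$. If also $|\xi|>L$, then $\xi_m>L-2C_0$. The variables $T_n$ and $\xi_m$ are independent, $n\geq K$, and $\Prb(T_n\leq x)\leq(\nu x)^n/n!$. The probability in \eqref{eq:local} is thus at most
\begin{align*}
&\frac{(2\nu C_0)^n}{n!}\left(\rho^{NK}+\E\left[e^{-s_-K\xi_m};\ \xi_m>L-2C_0\right]\right)\\
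&\qquad\leq\frac{C^K}{(K!)^{m-1}}\left(\rho^{NK}+e^{-s_-K(L-2C_0)/2}\left(1+\frac{s_-K}{2\nu}\right)^{-(K-N)}\right).
\end{align*}
Here $\rho^{NK}\leq e^{-cK^{3/2}}$ and $(1+s_-K/2\nu)^{-(K-N)}\leq C^K/K!$, with constants independent of $L$. Taking $L$ large proves \eqref{eq:local}. We fix this $L$.

\medskip\noindent\emph{Step 4: the size of $U_K$.}
For $d\leq N$ we have $T_{jK-d}\geq\xi_1+\dots+\xi_j$. Treating the term $(j,d)=(m,0)$ separately gives
\begin{align}\label{eq:Ihat}
\hat I\leq F(\xi)+C\rho^N-c\,e^{-s_+|\xi|}\left(1-e^{-s_-y}\right).
\end{align}
Let $S_\eta=\{t\geq0:\sum_jt_j\leq L,\ F(t)\geq R_\infty-\eta\}$. By compactness, $\lim_{\eta\downarrow0}b(S_\eta)\leq B$. For each $\eta>0$ and large $K$, \eqref{eq:Ihat} shows that $\hat I>R$ and $|\xi|\leq L$ imply $\xi\in S_\eta$. Since $\hat\Phi\leq C\ind\{\hat I>R\}$, relations \eqref{eq:lower}--\eqref{eq:local} give
\begin{align}\label{eq:Phihat}
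\E[\hat\Phi]=\frac{(B+o(1))^K}{(K!)^m}.
\end{align}

Next, $I-\hat I\leq Z$, where
\[
Z=C\sum_{j>m}\sum_{d<K}\alpha^{j-1}\rho^de^{-s_-(T_{jK-d}-T_{mK})} .
\]
The variable $Z$ is bounded and independent of $\xi$, and $\E[Z]\leq CK\rho^K$. Also $Z\leq C\rho^N+Ce^{-s_-\xi_{m+1}}$, so for fixed $\eta>0$ the probability $\Prb(Z>\eta)$ decays faster than any exponential. We have $\Phi-\hat\Phi\leq(Z/s_-)\ind\{I>R\}$. Splitting according to whether $|\xi|>L$ and whether $Z>\eta$,
\begin{align*}
\E[\Phi-\hat\Phi]\leq{}& C\,\Prb(I>R,|\xi|>L)+C\,\Prb(|\xi|\leq L)\,\Prb(Z>\eta)\\
&+C\,\E[Z]\,\Prb(\xi\in S_{2\eta}).
\end{align*}
Choose $\eta$ so that $\rho\,b(S_{2\eta})<B$. All three terms are then negligible, and
\begin{align}\label{eq:U}
U_K=\E[\Phi]=(1+o(1))\,\E[\hat\Phi].
\end{align}

\medskip\noindent\emph{Step 5: the histories that produce the gain.}
Define the probability measure $d\Q=\hat\Phi\,d\Prb/\E[\hat\Phi]$. By \eqref{eq:lower}, an event has $\Q$-probability $o(1)$ if its intersection with $\{\hat I>R\}$ has negligible $\Prb$-probability. This applies to $\{|\xi|>L\}$. For fixed $\eta>0$, it also applies to each of the following events, intersected with $\{|\xi|\leq L\}$.
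\begin{enumerate}
\item[(i)] The distance from $\xi$ to $\mathcal M$ is at least $\eta$. By compactness, the part of $S_{\eta'}$ at that distance has $b(\cdot)<B$ when $\eta'$ is small.
\item[(ii)] $y>\eta$. By \eqref{eq:Ihat}, $\xi$ then lies in a compact set on which $F>R_\infty$. This set is feasible and misses $\mathcal M$, so again $b(\cdot)<B$.
\item[(iii)] For some $j\leq m$ and $l\leq K-N$, the ratio $(T_{(j-1)K+l}-T_{(j-1)K})/\xi_j$ differs from $l/K$ by more than $\eta$.
\end{enumerate}
For (iii), the ratios with $l<K-N$ are uniform order statistics, independent of $\xi$. The empirical distribution function of $n$ uniform variables deviates from the identity by more than $x$ with probability at most $2e^{-2nx^2}$ \cite{massart}. So the probability in question is at most $Ce^{-c\eta^2K}\,\Prb(\xi\in S_{\eta'})$, which is negligible for small $\eta'$.

For $t\in\mathcal M$, let $g_t$ be the continuous function with $g_t(0)=0$, slope $t_j$ on $[j-1,j]$, and slope $t_m$ beyond $m$. By Step 1 it is convex. Outside the events above, $T_l$ is within $C\eta+o(1)$ of $g_t(l/K)$ for all $l\leq mK$, for some $t\in\mathcal M$. Since $\eta$ was arbitrary, for every $\eta>0$ the event
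\begin{align}\label{eq:path}
\max_{l\leq mK}|T_l-g_t(l/K)|\leq\eta\quad\text{for some }t\in\mathcal M
\end{align}
has $\Q$-probability $1-o(1)$.

\medskip\noindent\emph{Step 6: opportunities to wait are isolated.}
Consider the earlier decision instants that are followed by $r\leq mK-1$ counted transmissions up to the present. Write $k'$ and $T'$ for the values of $k$ and $T$ at such an instant. Let $\mathcal E$ be the event that $I_{k'}(T')\leq R$ at all of them. We show that $\Q(\mathcal E)\to1$.

Fix $\gamma>0$. Under $\Q$, the increments of $T$ after index $mK$ are still i.i.d.\ $\exp(\nu)$. By the strong law of large numbers, there is $\delta>0$ such that, with $\Q$-probability at least $1-\gamma$,
\begin{align}\label{eq:older}
T_{mK+u}-T_{mK}\geq\delta u\quad\text{for all integers }u\geq1 .
\end{align}
Take $\eta\in(0,1)$ and suppose that \eqref{eq:path} and \eqref{eq:older} hold. For large $K$, they give
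\[
T_u\geq g_t(u/K)-\eta+\tfrac\delta2\ind\{u>mK\}\ \ \text{for all }u,\qquad T_{r+1}\leq g_t(r/K)+2\eta .
\]
In both settings $T'_l\geq T_{l+r}-T_{r+1}$. A convex function vanishing at zero is superadditive, so
\[
T'_l\geq g_t(l/K)-3\eta+\tfrac\delta2\ind\{l+r>mK\}.
\]
If $r\geq1$, the last term is present for $l=mK$. For $j>m$ and $d\leq N$, \eqref{eq:older} gives $T'_{jK-d}\geq\delta(K-N)$. Hence, uniformly over the instants with $r\geq1$,
\[
I_{k'}(T')\leq F(t)+C\eta-c\left(1-e^{-s_-\delta/2}\right)+o(1),
\]
with $c$ and $C$ independent of $\eta$. Since $F(t)=R_\infty$, this is below $R$ for small $\eta$ and large $K$.

An earlier instant with $r=0$ exists only with feedback, and only if the latest transmission was erased. Given $k$ and $T$, that transmission succeeded with probability $pe^{-T_1}/(pe^{-pT_1})=e^{-\epsilon T_1}$. The same holds under $\Q$, and $T_1\leq2\eta$ on \eqref{eq:path}. Altogether, $\Q(\mathcal E)\geq1-\gamma-2\eta-o(1)$. As $\gamma$ and $\eta$ can be arbitrarily small, $\Q(\mathcal E)\to1$.

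\medskip\noindent\emph{Step 7: conclusion.}
Since $a\geq T$, policy \eqref{eq:policy} waits only when $I_{k_i}(T)>R$. Hence $\E[W_i]\leq C\,\Prb(I>R)=o(1)$, by \eqref{eq:ld} and \eqref{eq:local}. Suppose that $\mathcal E$ holds at $D_i$ and that at least $mK$ counted transmissions have taken place. Then $a_l=T_l$ for $l\leq mK$, and so $A_i=\Phi_{k_i}(a)\geq\hat\Phi$. In all other cases $A_i\geq0$. By Lemma~\ref{lem:identity}, the policy gains at least
\[
\frac{\E[\hat\Phi]\,\Q(\mathcal E)}{1+o(1)}=(1-o(1))\,U_K .
\]
Together with Lemma~\ref{lem:upper}, \eqref{eq:Phihat} and \eqref{eq:U}, this proves (a) and (b). Part (c) follows from Lemma~\ref{lem:upper}, because $\E[\Phi_1(T)]\leq JU_K$ by periodicity. $\blacksquare$

\begin{remark}
Lemmas 1 and 2 of \cite{bas} move all waits to the start of a cycle. A wait that depends on service times within the cycle cannot be moved there causally. Part (c) shows that, among causal policies, this restriction gives up almost all of the gain when $K$ is large.
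\end{remark}

\section{Required Memory Without Erasure Feedback}

In this section, there is no feedback, scheduling is RR, and $K$ and the parameters of the processes are arbitrary. A policy has \emph{$j$ rounds of memory} if $W_i$ is a function of $i$, $k_i$, the seed and the last $jK$ service times. The policies of \cite{bas} have one round of memory and wait only before process $1$. Define
\begin{align}
M_k(j)=\sum_{d=0}^{K-1}v_{k+d}\,q_{k+d}(d)\left(1-\epsilon^j+\epsilon^j\,\frac{p\,\kappa_{k+d}^{K-d}}{1-\epsilon\kappa_{k+d}^K}\right).
\end{align}

\begin{theorem}\label{thm:memory}
Without feedback and under RR scheduling, the following hold.
\begin{enumerate}
\item[(a)] Let $j\geq1$ and let $\mathcal K$ be a nonempty set of processes. Some policy with $j$ rounds of memory that waits only before processes in $\mathcal K$ has positive gain if and only if $\max_{k\in\mathcal K}M_k(j)>R$. For identical processes, this condition reads
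\begin{align}\label{eq:memory}
\epsilon^j(1-\psi_K)<\frac{2\theta}{\mu+2\theta},\qquad\psi_K=\frac{Kp(1-\kappa)\kappa^K}{(1-\kappa^K)(1-\epsilon\kappa^K)}.
\end{align}
\item[(b)] Zero-wait is never optimal, i.e., $G_K>0$.
\item[(c)] In the setting of Theorem~\ref{thm:main}, a policy with $m$ rounds of memory gains $(B+o(1))^K/(K!)^m$.
\end{enumerate}
\end{theorem}

\begin{Proof}
(a) Let $\tilde T_l=[T_l-T_{jK}]^+$. Then $\tilde T\leq T\leq a$, and $\tilde T$ is independent of $k_i$, the seed and the last $jK$ service times. Summing the geometric series in \eqref{eq:I} gives $\E[I_k(\tilde T)]=M_k(j)$. For a policy with $j$ rounds of memory, therefore,
\[
\E[A_i]\leq\E\big[W_i\,(I_{k_i}(\tilde T)-R)\big]=\E\big[W_i\,(M_{k_i}(j)-R)\big].
\]
If $M_k(j)\leq R$ on $\mathcal K$, Lemma~\ref{lem:identity} shows that the gain is at most zero.

Conversely, suppose that $M_k(j)>R$ with $k\in\mathcal K$. Choose $\eta>0$ with $e^{-s_+\eta}M_k(j)>R$. On $\{T_{jK}\leq\eta\}$ we have $I_k(T)\geq e^{-s_+\eta}I_k(\tilde T)$, so
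\[
\E\big[(I_k(T)-R)\,\ind\{T_{jK}\leq\eta\}\big]>0 .
\]
Let $W_i=\delta\,\ind\{i\geq jK,\ k_i=k,\ T_{jK}\leq\eta\}$. Then $a_l+u\leq T_l+l\delta$ for $l\leq i$ and $u\leq\delta$. Hence
\[
\liminf_{i\to\infty}\E[A_i]\geq\frac\delta K\,\E\Big[\Big(I_k\big((T_l+l\delta)_{l\geq1}\big)-R\Big)\ind\{T_{jK}\leq\eta\}\Big].
\]
By dominated convergence this is positive for small $\delta>0$, and then so is the gain.

For identical processes, $R=v\bar q\kappa$ and $M_k(j)=v\bar q\,(1-\epsilon^j+\epsilon^j\psi_K)$, with $\bar q=\sum_{d<K}q(d)$. This gives \eqref{eq:memory}.

(b) As $j\to\infty$, the average of $M_k(j)$ over $k$ tends to the right side of \eqref{eq:R} with the leading factors $\kappa_k<1$ removed. This limit exceeds $R$, so (a) applies.

(c) Wait only when $i$ is a positive multiple of $mK+1$. At those instants, use \eqref{eq:policy} with the sum in \eqref{eq:I} restricted to $j\leq m$. Then $a_l=T_l$ for $l\leq mK$, so the policy has $m$ rounds of memory and $A_i\geq\hat\Phi$. Its gain lies between $\E[\hat\Phi]/(mK+C)$ and $G_K$. The claim follows from \eqref{eq:Phihat} and Theorem~\ref{thm:main}(a).
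\end{Proof}

\begin{remark}\label{rem:memory}
For identical processes $\psi_K\to0$. Suppose that $m\geq2$ and that $\epsilon$ is not a jump of the staircase, so that $\epsilon^{m-1}>2\theta/(\mu+2\theta)$. Then for all large $K$, policies with $m-1$ rounds of memory gain nothing, while $m$ rounds achieve the optimal exponent and base.
\end{remark}

\begin{remark}
The numerical results of \cite{bas} suggest that a one-round policy starts to wait once $K$ is large. Remark~\ref{rem:memory} shows that this cannot help when $\epsilon>2\theta/(\mu+2\theta)$. The difference comes from the evaluation of the MSE. The proof of \cite[Theorem~2]{bas} represents each round by $\tilde Y+w(\tilde Y)$, with the same total service time $\tilde Y$ in both terms. This is the time between samples of the process served right after the wait. For every other process, that time consists of the end of one round, the wait, and the beginning of the next round, and in general it has a different law. Our proofs do not use the threshold formulas of \cite{bas}.
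\end{remark}

\section{Numerical Examples: Behavior of the Gain}

For identical processes, Theorem~\ref{thm:uniform} limits the relative gain to $2.7\%$ at $K=5$, to $0.42\%$ at $K=7$, and to $0.014\%$ at $K=10$, whatever the other parameters are.

Now take $\theta=0.5$ and $\mu=1$, as in the symmetric example of \cite{bas}. At $\epsilon=0.3$, Corollary~\ref{cor} gives $m=1$ in both settings. The base is $B=0.7\ln2\approx0.485$ with feedback and $B=\ln1.4\approx0.336$ without it. Without feedback, $m$ increases by one at each of the points $\epsilon=2^{-1/j}$, i.e., at about $0.5$, $0.707$, $0.794$, and so on.

At $\epsilon=0.6$, condition \eqref{eq:memory} with $j=1$ becomes $\psi_K>1/6$. Here $\psi_1=2/7$, $\psi_2=8/51$, and $\psi_K$ decreases in $K$. So for every $K\geq2$, no one-round policy improves on zero-wait. Since $0.6^2<1/2$, a two-round policy does improve on it for every $K$.

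\section{Conclusion}

We characterized the gain from waiting in signal-independent estimation of many OU processes, with exponential service and an inactive sampling constraint. Up to a factor $(B+o(1))^K$, the gain is $1/K!$ with feedback and $1/(K!)^m$ without it. An explicit threshold policy, applied before every sample, attains it asymptotically. For identical processes, the result covers all scheduling rules, and zero-wait is within a factorially small fraction of the optimum for all parameters.

For non-identical processes, our results concern MAF and RR scheduling only, and they do not limit what unequal sampling rates can achieve. We also do not determine the optimum when $f_{\max}<\mu$. These cases, and other service distributions, are left for future work.

\end{document}
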